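# Adaptive Subgradient Methods That Compete with the Realized Regret of Separable and Parametric Proximal Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaGrad is compared with the best upper bound available for a quadratic proximal function. The regret that a proximal function actually incurs can be far below its bound, and we compete with this realized regret instead. On a box, with an optional $\ell_1$ regularizer and a known bound $\delta$ on the subgradient entries, one deterministic algorithm has regret at most $(1+\varepsilon)R_T(\psi)+O(\varepsilon^{-3})\operatorname{range}(\psi)$ for every continuous, separable, $\delta$-strongly convex $\psi$. Here $R_T(\psi)$ is the regret of dual averaging with $\psi$ on the observed subgradients. For fixed $\varepsilon$, a coordinate update takes $O(\log^2T)$ amortized time. The guarantee implies AdaGrad's primal-dual bound on the box up to a constant factor. It is $O(1)$ on some sequences where that method has regret $\Omega(\sqrt T)$ for every step size.

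For arbitrary compact convex domains, a slower algorithm that knows the horizon and a Lipschitz bound competes with $k$-parameter strongly convex families. Its range term is multiplied by $k$, and we prove that this factor is necessary. With an additive logarithmic term, the result covers the tuning of diagonal and full-matrix AdaGrad.

## 1 Introduction

The performance of a subgradient method depends on its proximal function, and the best choice depends on the data. Duchi, Hazan and Singer (2010) showed how to make this choice online. Their analysis bounds regret by the size of the proximal function plus a sum of squared dual norms, and their algorithm nearly minimizes that expression.

The sum of squared norms charges for every round, including rounds in which the prediction does not move. Minimizing it can therefore select a proximal function that performs much worse than the best one. We replace the sum by the regret that the proximal function actually incurs.

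### 1.1 A Local Form of the Adaptive Gradient Bound

Let $\mathcal X=[-1,1]^d$, and suppose the subgradients satisfy $\|g_t\|_\infty\le\delta$ for a known $\delta$. Theorem 5 of Duchi et al., applied to their primal-dual update with unit step size, gives

$$
R_T\le d\delta+2\sum_{i=1}^d\|g_{1:T,i}\|_2
=\sum_{i=1}^d\Big(\delta+\inf_{h>0}\Big\{h+\frac1h\sum_{t=1}^Tg_{t,i}^2\Big\}\Big). \tag{1}
$$

Write $\theta_t=-\sum_{s\le t}g_s$. In each coordinate, our algorithm maintains a distribution over thresholds $a$ and predicts the average of $\operatorname{sign}(\theta_{t-1,i}-a)$. It moves weight away from thresholds that the running sum keeps crossing. The analysis leading to our main result, Theorem 6, has the following consequence. Throughout, $C$ denotes an absolute constant.

**Corollary 1.** *On $[-1,1]^d$, with no composite regularizer and a known bound $\|g_t\|_\infty\le\delta$, a deterministic algorithm guarantees, for all $T$,*

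$$
R_T\le C\sum_{i=1}^d\ \inf_{a\in\mathbb R,\ h\ge\delta}\Big\{|a|+h+\frac1h\sum_{t\le T:\ |\theta_{t-1,i}-a|\le2h}g_{t,i}^2\Big\}.
$$

A gradient counts only while the running sum lies in a window chosen in hindsight. Taking $a=0$ and counting every round recovers (1) up to a constant.

### 1.2 Improvement and Examples

Take $d=\delta=1$ and $T=4n$, with linear losses.

**Adapting the shape.** Let the first $2n$ gradients alternate between $-1$ and $1$, and let the remaining ones equal $-1$. With step size $\eta$, primal-dual AdaGrad predicts $\eta\theta_{t-1}/(1+\sqrt{t-1})$, clipped to $[-1,1]$. Its regret against the best point, $1$, is $\Omega(\min\{T,\eta\sqrt T\})$ in the first half and $\Omega(\min\{T,\sqrt T/\eta\})$ in the second. The total is $\Omega(\sqrt T)$ for every $\eta$.

Bounds based on the variance or successive differences of the gradients (Hazan and Kale, 2010; Chiang et al., 2012) are also of order $\sqrt T$ here. Corollary 1, with $a=4$ and $h=1$, gives $O(1)$.

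**Adapting the scale.** Insert one more gradient $-1$ at the start. The proximal function $x^2/2$ now predicts $1$ from the second round onward and has regret $1$. AdaGrad with unit step size still has regret $\Omega(\sqrt T)$. Our result for general domains, Corollary 10, gives $O(\log T)$.

### 1.3 Framework and Outline of Results

The domain $\mathcal X$ is compact and convex. The losses are $\phi_t=f_t+\varphi$, where $f_t$ and the fixed regularizer $\varphi$ are continuous and convex. Define

$$
L_t=\sum_{s\le t}\phi_s,\qquad L_t^*=\min_{\mathcal X}L_t,\qquad R_T=\sum_{t\le T}\phi_t(x_t)-L_T^*.
$$

When only $g_t\in\partial f_t(x_t)$ is observed, we replace $f_t$ by $\langle g_t,\cdot\rangle$. This can only increase the learner's regret.

For proximal functions $\psi=(\psi_t)$, let

$$
x_t^\psi=\operatorname*{argmin}_{x\in\mathcal X}\{L_{t-1}(x)+\psi_t(x)\},\qquad
R_T(\psi)=\sum_{t\le T}\phi_t(x_t^\psi)-L_T^*. \tag{2}
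$$

For linear $f_t$, this is the primal-dual update, also called dual averaging. As in Duchi et al., a comparison after linearization holds the observed subgradients fixed. For a fixed $\psi$, put $\operatorname{range}(\psi)=\max_{\mathcal X}\psi-\min_{\mathcal X}\psi$.

Section 2 gives a template for combining strategies. Section 3 treats a box with $\varphi=\lambda\|\cdot\|_1$ and a known $\delta\ge\|g_t\|_\infty+\lambda$. For all continuous, separable, $\delta$-strongly convex $\psi$ at once, we obtain

$$
R_T\le(1+\varepsilon)R_T(\psi)+C\varepsilon^{-3}\operatorname{range}(\psi).
$$

Section 4 treats $k$-parameter families on general domains, given the horizon and a Lipschitz bound. Section 5 shows that the factor $k$ appearing there cannot be reduced in general.

### 1.4 Related Work

Duchi et al. (2010) and McMahan and Streeter (2010) introduced the online optimization of quadratic regret bounds. Later work unified these bounds and improved their dependence on the comparator and on matrix geometry (Gupta et al., 2017; Cutkosky and Sarlos, 2019; Cutkosky, 2020; Jiang et al., 2026). These guarantees depend on the gradients through their magnitudes and second moments, so they do not detect the examples above.

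The closest work compares realized regrets. De Rooij et al. (2014) and Banerjee et al. (2024) compete within a constant factor with follow-the-leader while retaining a worst-case guarantee. Koolen et al. (2014) compete with a large range of learning rates for exponential weights, losing a polylogarithmic factor. Our bounds have leading factor $1+\varepsilon$ and an additive range term. They apply to general domains and, on a box, to an infinite-dimensional class of proximal functions.

Our ingredients have earlier sources. Exact stability terms appear in de Rooij et al. (2014) and Orabona and Pál (2018). Blum and Burch (2000) charge the movement of exponential weights to their loss. Bartal et al. (1997) and Coester and Lee (2019) control movement costs on trees. Cesa-Bianchi and Lugosi (1999) and Gaillard and Gerchinovitz (2015) chain exponential weights across scales. The representation of a one-dimensional regularizer by a random threshold appears in Abernethy et al. (2014). Our contribution is the resulting oracle inequalities for proximal functions and the matching lower bound.

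## 2 Combining Proximal Functions

Define $\rho_t(x)=\phi_t(x)-L_t^*+L_{t-1}^*$, so that $R_T=\sum_t\rho_t(x_t)$. We consider strategies $\omega$ whose predictions $x_t^\omega\in\mathcal X$ satisfy

$$
\rho_t(x_t^\omega)\le c_t(\omega)+P_t(\omega)-P_{t-1}(\omega),\qquad c_t\ge0,\quad P_t\ge0. \tag{3}
$$

The cost $c_t$ is known after round $t$. The potential $P_t$ telescopes while we follow one strategy, so a switch costs only a difference of potentials.

We place strategies at the leaves of a tree. Its internal nodes have depths $0,\dots,J$, and each node $v$ has a prior $\pi_v$ on its children. Nodes of depth $J$ may have a continuum of children. The tree has **scale $B$** if, in each round in which it is used:

- $c_t,P_t\le4B$ at every leaf;
- each of $c_t$ and $P_t$ varies by at most $14B\,2^{-j/2}$ over the leaves below any node of depth $j$.

---

**Algorithm 1: Nested exponential weights**

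**Input:** $\gamma\in(0,1]$, $K\ge4$, $B_0>0$, and a tree of scale $B$ for each $B=2^nB_0$, $n\ge0$.

Run phases with $B=B_0,2B_0,\dots$. Within a phase:

1. Set $\tau_j=1000B\,2^{-j/4}/\gamma$. Let $V_\omega$ be the total cost of leaf $\omega$ so far in this phase.
2. For each node $v$ of depth $j$, define
$$
V_v=-\tau_j\log\mathbb E_{w\sim\pi_v}e^{-V_w/\tau_j},\qquad q_v(dw)=e^{(V_v-V_w)/\tau_j}\pi_v(dw).
$$
3. Let $p$ be the law of the leaf reached from the root using the transitions $q_v$. Predict $x_t=\mathbb E_p x_t^\omega$, then update the costs and values.
4. End the phase as soon as $V_{\rm root}>13KB/\gamma^2$.

---

**Lemma 2.** *The sum of $\rho_t(x_t)$ over a phase, or an initial part of a phase, is at most $(1+\gamma/4)V_{\rm root}+4B$, with $V_{\rm root}$ evaluated at the end. In one round, $V_{\rm root}$ increases by at most $4B$.*

**Proof:** Fix a round. Use primes for distributions after the update, and let $\Delta_v\ge0$ be the increase in $V_v$. At depth $j$,

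$$
e^{-\Delta_v/\tau_j}=\mathbb E_{q_v}e^{-\Delta_w/\tau_j},\qquad
e^{\Delta_v/\tau_j}=\mathbb E_{q_v'}e^{\Delta_w/\tau_j}.
$$

Jensen's inequality gives $\mathbb E_{q'_v}\Delta_w\le\Delta_v\le\mathbb E_{q_v}\Delta_w$. By induction from the leaves,

$$
\mathbb E_{p'}[c_t\mid v]\le\Delta_v\le\mathbb E_p[c_t\mid v]. \tag{4}
$$

In particular, $\Delta_{\rm root}\le4B$.

Since $dq'_v/dq_v=e^{(\Delta_v-\Delta_w)/\tau_j}\ge1-\Delta_w/\tau_j$, the total variation distance between $q_v$ and $q_v'$ is at most $\mathbb E_p[c_t\mid v]/\tau_j$. Couple the old and new walks maximally at each node until they separate. They are together at $v$ with probability at most $p(v)$. Hence they separate at depth $j$ with probability at most $\mathbb E_pc_t/\tau_j$. For $F=c_t$ and for $F=P_t$, it follows that

$$
|\mathbb E_pF-\mathbb E_{p'}F|\le\kappa\,\mathbb E_pc_t,\qquad
\kappa=\sum_{j\ge0}\frac{14B\,2^{-j/2}}{\tau_j}\le\frac\gamma{10},
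$$

where we used $\sum_{j\ge0}2^{-j/4}<6.3$.

Taking $F=c_t$ and using (4) gives $\mathbb E_pc_t\le\Delta_{\rm root}/(1-\kappa)$. Convexity of $\rho_t$, inequality (3), and the case $F=P_t$ now give

$$
\rho_t(x_t)\le\frac{1+\kappa}{1-\kappa}\Delta_{\rm root}+\mathbb E_{p'}P_t-\mathbb E_pP_{t-1}.
$$

Sum over the phase, and use $(1+\kappa)/(1-\kappa)\le1+\gamma/4$. ∎

To bound the root value, apply the Gibbs variational inequality at each node. For any distribution $\nu$ on the leaves,

$$
V_{\rm root}\le\mathbb E_\nu V_\omega+\sum_{j=0}^J\tau_j\,\mathbb E_{v\sim\nu_j}\mathrm{KL}\big(\nu(\cdot\mid v)\,\|\,\pi_v\big), \tag{5}
$$

where $\nu_j$ is the induced distribution at depth $j$. The next proposition removes the need to know the right scale.

**Proposition 3.** *Suppose there are $\bar c_t\ge0$ and $B^*\ge B_0$ such that, throughout every phase with $B\ge B^*$,*

$$
V_{\rm root}\le\sum_{t\text{ so far in the phase}}\bar c_t+\frac{KB}{\gamma}. \tag{6}
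$$

*Then, over the whole run,*

$$
\sum_t\rho_t(x_t)\le(1+\gamma)\sum_t\bar c_t+\frac{45KB^*}{\gamma^2}.
$$

**Proof:** In every phase, $V_{\rm root}\le(13K/\gamma^2+4)B$. The scales below $B^*$ sum to less than $2B^*$. By Lemma 2, their phases contribute at most $39KB^*/\gamma^2$.

A phase with $B\ge B^*$ contributes at most $(1+\gamma/4)\sum\bar c_t+3KB/\gamma$. For the first such phase, the last term is at most $6KB^*/\gamma$.

Every later phase follows a completed phase of scale $B/2\ge B^*$. By (6) and the stopping rule, that completed phase has $\sum\bar c_t\ge6KB/\gamma^2$. Thus $3KB/\gamma$ is at most $\gamma/2$ times the previous phase's sum of $\bar c_t$. Adding the contributions proves the claim. ∎

## 3 Separable Proximal Functions

We begin with one coordinate: $\mathcal X=[-1,1]$, $\phi_t(x)=g_tx$ and $|g_t|\le\delta$. Rounds with $g_t=0$ contribute nothing, so we skip them and renumber the rest.

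For $a\in\mathbb R$, the threshold strategy predicts $x_t^a=\operatorname{sign}(\theta_{t-1}-a)$. All our distributions over $a$ have densities, so ties can be ignored. Define

$$
\ell_t(a)=2|\theta_t-a|\,\mathbf 1\{a\text{ lies between }\theta_{t-1}\text{ and }\theta_t\},\qquad
P_t(a)=|\theta_t|+|a|-|\theta_t-a|.
$$

The potential equals $2\min\{|a|,|\theta_t|\}$ when $a\theta_t>0$, and is zero otherwise. Since $L_t^*=-|\theta_t|$, checking whether the step crosses $a$ gives the discrete Tanaka formula

$$
\rho_t(x_t^a)=\ell_t(a)+P_t(a)-P_{t-1}(a). \tag{7}
$$

Write $S_T=\sum_{t\le T}\ell_t$. Note that $\int\ell_t(a)\,da=g_t^2$. AdaGrad's bound therefore uses only the integral of $S_T$, whereas ours will use the places where $S_T$ is small.

**Lemma 4.** *Let $\psi$ be continuous and $\sigma$-strongly convex on $[-1,1]$. There is a probability measure $\mu$ with density at most $1/(2\sigma)$ such that, for every $t$,*

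$$
R_t(\psi)=\int(S_t+P_t)\,d\mu,\qquad \int|a|\,d\mu\le\operatorname{range}(\psi).
$$

**Proof:** Let $\psi^*(\theta)=\max_{|x|\le1}\{\theta x-\psi(x)\}$. Its derivative $x(\theta)$ is the maximizer. This derivative is nondecreasing and $1/\sigma$-Lipschitz, with limits $\pm1$ at $\pm\infty$. Let $\mu$ have distribution function $(1+x(\theta))/2$. Then $x_t^\psi=\int x_t^a\,d\mu$. Integrating and summing (7) proves the identity.

For the second claim, integrating $x(\cdot)$ gives

$$
\int(|\theta|+|a|-|\theta-a|)\,d\mu=|\theta|-\psi^*(\theta)+\psi^*(0)\le\operatorname{range}(\psi).
$$

As $\theta\to\pm\infty$, monotone convergence bounds each of $2\int a_+\,d\mu$ and $2\int a_-\,d\mu$ by the range. ∎

To make updates cheap, we round $\ell_t$ to a step function. Put $c_t(a)=0$ where $\ell_t(a)=0$. Elsewhere, round $\ell_t(a)$ up to the nearest member of

$$
\Big\{2\delta(1+\gamma)^{-n}:\ n=0,1,\dots,\Big\lceil\frac{2\log t}{\log(1+\gamma)}\Big\rceil\Big\}.
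$$

Then

$$
\ell_t\le c_t\le(1+\gamma)\ell_t+2\delta/t^2,\qquad c_t\le2\delta, \tag{8}
$$

so (3) holds.

---

**Algorithm 2: Adaptation in one coordinate**

**Input:** $\varepsilon\in(0,1]$ and $\delta>0$.

Run Algorithm 1 on the threshold strategies with $\gamma=\varepsilon/5$, $K=7000$ and $B_0=\delta$.

At scale $B$, bisect $[-B,B]$ repeatedly until the cells have length $\delta$, so that $2^J=2B/\delta$. The children of a final cell are its points. All priors are uniform.

---

These trees have the required scale. Indeed, $P_t$ is $2$-Lipschitz and at most $2B$ on $[-B,B]$, and $0\le c_t\le2\delta=4B\,2^{-J}$.

**Lemma 5.** *Let $0<\sigma\le\delta$. For every probability measure $\mu$ with density at most $1/(2\sigma)$, Algorithm 2 satisfies*

$$
R_T\le(1+\varepsilon)\int S_T\,d\mu+\frac C{\varepsilon^3}\Big(\int|a|\,d\mu+\delta\log^4\frac{e\delta}\sigma\Big).
$$

**Proof:** We may assume that $m=\int|a|\,d\mu$ is finite. Let $\nu$ be $\mu$ conditioned on $|a|\le m/\gamma$. This event has probability at least $1-\gamma$, so $\nu$ has density at most $1/\sigma$. Set

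$$
B^*=\max\{m/\gamma,\ \delta\log^4(e\delta/\sigma)\},\qquad\bar c_t=\int c_t\,d\nu.
$$

Consider (5) in a phase with $B\ge B^*$. Each divergence at depth $j<J$ is at most $\log2$. By the chain rule, the expected divergence at depth $J$ is at most the divergence of $\nu$ from the uniform law on $[-B,B]$. This is at most

$$
\log(2B/\sigma)=J\log2+\log(\delta/\sigma)\le2.5\cdot2^{J/4}.
$$

Here we used $J\log2\le(4/e)2^{J/4}$ and $2^J\ge\log^4(e\delta/\sigma)$. The divergence terms in (5) therefore total at most $1000(6.3\log2+2.5)B/\gamma\le KB/\gamma$, which is (6).

By (8),

$$
\sum_t\bar c_t\le\frac{1+\gamma}{1-\gamma}\int S_T\,d\mu+4\delta.
$$

Apply Proposition 3 and use $(1+\gamma)^2/(1-\gamma)\le1+5\gamma$. ∎

We next allow $\phi_t(x)=g_tx+\lambda|x|$ with $\lambda>0$ and $|g_t|+\lambda\le\delta$. Run one copy of Algorithm 2 on $[0,1]$ with gradients $g_t+\lambda$, and another on $[-1,0]$ with gradients $g_t-\lambda$. Rescale both intervals to $[-1,1]$ for this purpose, and predict the sum of the two points.

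By the triangle inequality, our loss is at most the sum of the two losses. Since $L_T$ is convex and $L_T(0)=0$, its minimum is the sum of its minima on the two intervals. Thus our regret is at most the sum of the two regrets.

The restrictions of $\psi$ to these intervals predict $\max\{x_t^\psi,0\}$ and $\min\{x_t^\psi,0\}$. Their regrets therefore sum exactly to $R_t(\psi)$ at every time $t$. Rescaling preserves the gradient bound and replaces $\sigma$ by $\sigma/4$, which changes only $C$.

On a box, regret and range both add over coordinates. Lemmas 4 and 5 thus prove our main theorem.

**Theorem 6.** *Let $\mathcal X=[-1,1]^d$ and $\phi_t(x)=\langle g_t,x\rangle+\lambda\|x\|_1$, where $\lambda\ge0$ and $\|g_t\|_\infty+\lambda\le\delta$ for a known $\delta$. Fix $\varepsilon\in(0,1]$, and run Algorithm 2 in each coordinate as described above.*

*For every $T$, every $\sigma\in(0,\delta]$, and every $\psi(x)=\sum_i\psi_i(x_i)$ with continuous, $\sigma$-strongly convex components,*

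$$
R_T\le(1+\varepsilon)R_T(\psi)+\frac C{\varepsilon^3}\Big(\operatorname{range}(\psi)+d\delta\log^4\frac{e\delta}\sigma\Big).
$$

*In particular, if $\sigma=\delta$, then*

$$
R_T\le(1+\varepsilon)R_T(\psi)+C\varepsilon^{-3}\operatorname{range}(\psi).
$$

The last statement uses $\operatorname{range}(\psi_i)\ge\frac12(\psi_i(1)+\psi_i(-1))-\psi_i(0)\ge\delta/2$.

A range term is needed when we compare final regrets. For independent random signs $g_t$ in one dimension, every learner has expected regret $\mathbb E|\theta_T|=\Omega(\sqrt T)$. Let $s\in\{\pm1\}$ be a best point in hindsight. The function $\psi(x)=x^2/2-s(1+\max_t|\theta_t|)x$ always predicts $s$. It has regret zero and expected range $O(\sqrt T)$.

The range term can be replaced by $\delta$ per coordinate if we compare with each coordinate's largest regret over time.

**Corollary 7.** *In the setting of Theorem 6 with $\varepsilon=1$,*

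$$
R_T\le C\sum_{i=1}^d\Big(\delta+\inf_{\psi_i}\max_{t\le T}R_{t,i}(\psi_i)\Big).
$$

*Here $R_{t,i}$ is regret in coordinate $i$, and the infimum is over continuous, $\delta$-strongly convex functions on $[-1,1]$.*

**Proof:** Consider one linear problem, and take $\mu$ from Lemma 4. Put $M=\max_{t\le T}R_t(\psi)$. Let $\theta^-\le0\le\theta^+$ be the extreme values of $\theta_0,\dots,\theta_T$.

Spread the mass of $\mu$ above $\theta^+$ uniformly over $[\theta^+,\theta^++2\delta]$, and treat the mass below $\theta^-$ symmetrically. The resulting measure $\tilde\mu$ obeys the same density bound. Since $S_T$ vanishes outside $[\theta^-,\theta^+]$, we have $\int S_T\,d\tilde\mu\le M$.

Lemma 4, applied at the times of the two extreme values, gives

$$
\int|a|\,d\tilde\mu\le2\delta+\int\min\{a_+,\theta^+\}\,d\mu+\int\min\{a_-,|\theta^-|\}\,d\mu\le2\delta+M.
$$

Now apply Lemma 5. When $\lambda>0$, the two restricted regrets are nonnegative by Lemma 4, so each is at most their sum. ∎

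**Proof of Corollary 1:** Apply Lemma 5 with $\varepsilon=1$, $\sigma=\delta$, and $\mu$ uniform on $[a-h,a+h]$. Its first absolute moment is at most $|a|+h$. Also, $\int\ell_t\,d\mu\le g_t^2/(2h)$, and this integral vanishes unless $|\theta_{t-1}-a|\le h+\delta\le2h$. Sum over rounds and coordinates. ∎

**Running time.** Fix $\varepsilon$, and count arithmetic operations, exponentials and logarithms at unit cost. Within each final cell, the weights are piecewise constant. Store them in a balanced search tree supporting interval multiplication and prefix integration.

A round changes $O(1)$ cells through $O(\log T)$ interval multiplications, each costing $O(\log T)$. Updating their ancestors and computing the prediction $2p(\{a<\theta_{t-1}\})-1$ costs $O(J+\log T)$.

By (4), the root value grows by at most $2\delta$ per round. A new phase of scale $B$ therefore follows a phase of at least $B/\delta$ rounds. This pays for building its tree and shows that $J=O(\log T)$. The amortized cost is $O(\log^2T)$ per coordinate update. When $\lambda=0$, only coordinates with nonzero gradients are updated.

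## 4 Parametric Proximal Functions on General Domains

We now allow constraints that couple the coordinates, and proximal functions that grow with time. Consider

$$
\psi_t^\alpha=\psi_0+\sum_{j=1}^k\alpha_j\chi_{t,j},\qquad\alpha\in\mathbb R_+^k,
$$

under the following assumptions.

1. Each $f_t$ is revealed after round $t$ and is $G$-Lipschitz in a norm $\|\cdot\|$, with $G$ known. The function $\psi_0\ge0$ is continuous and $\delta$-strongly convex in that norm.
2. The functions $0=\chi_{0,j}\le\chi_{1,j}\le\cdots$ are continuous and convex. There are a norm $N$ on $\mathbb R^k$ and numbers $0=r_0<r_1\le r_2\le\cdots$ such that, on $\mathcal X$,
$$
\Big|\sum_j\beta_j(\chi_{t,j}-\chi_{t-1,j})\Big|\le(r_t-r_{t-1})N(\beta)\quad\text{for all }\beta\in\mathbb R^k.
$$
Both $\chi_{t,j}$ and $r_t$ are known before round $t$.
3. Either $\varphi=0$, or $0\in\mathcal X$ minimizes $\varphi$ on $\mathcal X$ and all of $\psi_0,\chi_{t,j}$ are positive semidefinite quadratic forms.

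The $f_t$ may be the original losses or their linearizations. Set

$$
b=\frac{G^2}\delta+\max_{\mathcal X}\psi_0,\qquad
\Lambda_T(\alpha)=r_TN(\alpha)+b\log_2\frac{2r_T}{r_1}.
$$

For a family that is fixed in time, $r_t$ can be constant for $t\ge1$, and the logarithm equals one.

**Theorem 8.** *Under assumptions 1–3, for any known horizon $T\ge2$ and $\varepsilon\in(0,1]$, there is a deterministic algorithm with*

$$
R_T\le\inf_{\alpha\in\mathbb R_+^k}\Big\{(1+\varepsilon)R_T(\psi^\alpha)+\frac{Ck}{\varepsilon^2}\Lambda_T(\alpha)\Big\}.
$$

*It solves $T^{O(k)}$ proximal problems per round.*

**Proof:** Write $x_t^\alpha$ for the prediction in (2), and define

$$
\begin{aligned}
c_t(\alpha)&=\phi_t(x_t^\alpha)+\min(L_{t-1}+\psi_t^\alpha)-\min(L_t+\psi_t^\alpha),\\
P_t(\alpha)&=\min(L_t+\psi_t^\alpha)-L_t^*.
\end{aligned}
$$

All minima are over $\mathcal X$. Both quantities are nonnegative. Direct substitution gives $\rho_t(x_t^\alpha)=c_t+P_t-P_{t-1}-e_t$, where

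$$
e_t=\min(L_{t-1}+\psi_t^\alpha)-\min(L_{t-1}+\psi_{t-1}^\alpha)\in[0,(r_t-r_{t-1})N(\alpha)].
$$

Thus (3) holds. Since $P_0\le b$, we also have

$$
\sum_{t\le T}c_t(\alpha)\le R_T(\psi^\alpha)+b+r_TN(\alpha). \tag{9}
$$

The following lemma lets us build the trees.

**Lemma 9.** *Let $\bar r\ge r_t$, $B\ge b$, and $\Omega_B=\{\alpha\ge0:\bar rN(\alpha)\le B\}$. On $\Omega_B$, we have $P_t\le2B$ and $c_t\le4B$. If $\alpha,\alpha'\in\Omega_B$ and $\bar rN(\alpha-\alpha')\le uB$, then*

$$
|P_t(\alpha)-P_t(\alpha')|\le uB,\qquad |c_t(\alpha)-c_t(\alpha')|\le(7\sqrt u+2u)B.
$$

**Proof of Lemma 9:** Abbreviate $\psi=\psi_t^\alpha$, $x=x_t^\alpha$ and $F=L_{t-1}+\psi$, and use primes for $\alpha'$. Assumption 2 gives $0\le\psi\le2B$ and $|\psi-\psi'|\le uB$ on $\mathcal X$. Both claims about $P_t$ follow.

For every $y\in\mathcal X$,

$$
\phi_t(x)-\phi_t(y)\le2G\|x-y\|+[\psi(y)-\psi(x)]_+. \tag{10}
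$$

If $\varphi=0$, this holds without the last term. Otherwise, for $t=1$ we have $x=0$, so $\varphi(x)\le\varphi(y)$. For $t\ge2$, the inequality $F(x)\le F(y)$ gives

$$
(t-1)(\varphi(x)-\varphi(y))\le(t-1)G\|x-y\|+\psi(y)-\psi(x).
$$

Adding the Lipschitz bound for $f_t$ proves (10) in both cases.

Strong convexity gives $F(y)-F(x)\ge\frac\delta2\|x-y\|^2$. Hence

$$
c_t(\alpha)=\max_y\{\phi_t(x)-\phi_t(y)-F(y)+F(x)\}\le2G^2/\delta+2B\le4B.
$$

The nonnegative numbers $F(x')-F(x)$ and $F'(x)-F'(x')$ sum to at most $2uB$. Therefore $\delta\|x-x'\|^2\le2uB$, and so $G\|x-x'\|\le B\sqrt{2u}$.

In the quadratic case, write $\psi=\frac12\|\cdot\|_H^2$. Then $\frac12\|x-x'\|_H^2\le F(x')-F(x)\le2uB$, and $\|x\|_H,\|x'\|_H\le2\sqrt B$. It follows that

$$
|\psi(x')-\psi(x)|\le\tfrac12\|x-x'\|_H\|x+x'\|_H\le4B\sqrt u.
$$

Applying (10) in both directions yields $|\phi_t(x)-\phi_t(x')|\le7B\sqrt u$. Each of the two minima defining $c_t$ changes by at most $uB$. This proves the lemma. ∎

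We return to the theorem. Divide time into epochs according to the smallest $\bar r\in\{r_1,2r_1,4r_1,\dots\}$ with $\bar r\ge r_t$. In each epoch, restart Algorithm 1 with $\gamma=\varepsilon$, $K=14000k$ and $B_0=b$. The strategies $x_t^\alpha$ continue to use the entire history.

Measure distances in the norm $\bar rN$, so that $\Omega_B$ has diameter at most $2B$. By the volume bound for covering numbers, a set of diameter at most $D$ can be covered by $9^k$ balls of radius $D/4$. We can therefore partition $\Omega_B$ recursively, with at most $9^k$ parts per split and diameter at most $2^{1-j}B$ at depth $j$.

Take $J=\lceil2\log_2T\rceil$, use uniform priors, and choose one representative of each part at depth $J+1$ as a leaf. Since $7\sqrt2+4<14$, Lemma 9 shows that this tree has scale $B$.

Fix $\alpha$, and put $B^*=\max\{b,\bar rN(\alpha)\}$. When $B\ge B^*$, the cost of its representative differs from $c_t(\alpha)$ by at most $14B/T$ per round. Applying (5) to that leaf gives

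$$
V_{\rm root}\le\sum_t c_t(\alpha)+14B+k\log9\sum_j\tau_j\le\sum_t c_t(\alpha)+KB/\gamma,
$$

with costs summed over the current phase. Proposition 3 therefore bounds the epoch's contribution by

$$
(1+\varepsilon)\sum_{t\text{ in the epoch}}c_t(\alpha)+Ck\varepsilon^{-2}\big(b+\bar rN(\alpha)\big).
$$

The values of $\bar r$ sum to at most $4r_T$, and there are at most $2\log_2(2r_T/r_1)$ epochs. Summing and applying (9) completes the proof. ∎

We now specialize to AdaGrad. Let $G_t=\sum_{s\le t}g_sg_s^\top$.

**Corollary 10.** *Suppose $0\in\mathcal X$ minimizes $\varphi$, the losses $f_t$ are linearized, and $T$ and $\delta$ are known. Let $\psi_t^\alpha(x)=\frac12\langle x,(\delta I+\alpha A_{t-1})x\rangle$ in either of the following settings.*

- ***Diagonal:*** *$\mathcal X\subseteq[-1,1]^d$, $\|g_t\|_\infty\le\delta$, $A_t=\operatorname{diag}(G_t)^{1/2}$, and $q=d\delta$.*
- ***Full matrix:*** *$\mathcal X$ lies in the Euclidean unit ball, $\|g_t\|_2\le\delta$, $A_t=G_t^{1/2}$, and $q=\delta$.*

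*With $Q=\operatorname{tr}A_T$, the algorithm of Theorem 8 satisfies*

$$
R_T\le\inf_{\alpha\ge0}\Big\{(1+\varepsilon)R_T(\psi^\alpha)+\frac C{\varepsilon^2}\Big(\alpha(q+Q)+q\log\Big(2+\frac Qq\Big)\Big)\Big\}.
$$

**Proof:** Take $k=1$, $N(\alpha)=|\alpha|$, the Euclidean norm, and $r_t=(q+\operatorname{tr}A_{t-1})/2$. The increments of $A_t$ are positive semidefinite, using operator monotonicity of the square root in the full-matrix case. In both settings, the quadratic form of an increment is at most its trace on $\mathcal X$. This verifies assumption 2. Finally, $b\le3q/2$. ∎

At $\alpha=1$, the comparison strategy is primal-dual AdaGrad with unit step size. Theorems 5 and 8 of Duchi et al. give $R_T(\psi^1)\le q+2Q$ in the respective settings. Corollary 10 with $\varepsilon=1$ thus recovers both bounds up to a constant factor. The second example of Section 1.2 shows that it can be much smaller.

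Theorem 8 also covers non-Euclidean proximal functions. On the simplex with $d\ge2$ and linear losses in $[0,1]^d$, let $\psi_0$ and $\chi_{t,1}$ both be the KL divergence from the uniform distribution. The regret is then at most $(1+\varepsilon)R_T^\eta+C\varepsilon^{-2}(\log d)/\eta$ for all $\eta\in(0,1]$, where $R_T^\eta$ is the realized regret of exponential weights with rate $\eta$.

## 5 A Lower Bound for Coupled Coordinates

Theorem 6 tunes every coordinate at a constant multiple of the range, whereas Theorem 8 pays a factor $k$. This difference is unavoidable, even for fixed diagonal quadratics. Consider

$$
\psi^\alpha(x)=\tfrac12\sum_{i=1}^d(1+\alpha_i)x_i^2
$$

on a subset of $[-1,1]^d$, with $\varphi=0$ and $\|g_t\|_2\le1$. The assumptions of Section 4 hold with $k=d$, $G=\delta=r_t=1$, and $N(\alpha)=\|\alpha\|_1/2$.

**Theorem 11.** *Let $d=33n$ for an integer $n\ge1$, and let $T\ge2n^3$. There are a polytope $\mathcal X\subseteq[-1,1]^d$ and a random sequence of linear losses with $\|g_t\|_2\le1$ such that:*

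1. *every learner, even a randomized one, has $\mathbb ER_T\ge n^2/2$;*
2. *on every outcome, some $\alpha\ge0$ has $R_T(\psi^\alpha)=0$ and $\Lambda_T(\alpha)\le40d$.*

*Consequently, the coefficient of $\Lambda_T$ in Theorem 8 must be $\Omega(k)$, whatever the coefficient of $R_T(\psi^\alpha)$.*

**Proof:** Choose words $w(s)\in\{0,1\}^{32n}$, indexed by $s\in\{\pm1\}^n$, such that for all $s\ne s'$,

$$
|\{i:w(s)_i=0,\ w(s')_i=1\}|\ge n. \tag{11}
$$

For independent uniform words, this count is binomial with mean $8n$. Hoeffding's inequality bounds each failure probability by $e^{-3n}$. There are fewer than $4^n$ ordered pairs, so suitable words exist. Define

$$
v_s=\big(s,\ (\mathbf 1+w(s))/2\big),\qquad\mathcal X=\operatorname{conv}\{v_s\}.
$$

Generate gradients in the first $n$ coordinates, one coordinate at a time. In the current coordinate $i$, draw independent uniform gradients $\pm e_i$ until $|\theta_{t,i}|=n$, then move to the next coordinate. After all $n$ walks finish, use zero gradients. Truncate the sequence at time $T$.

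Each walk has expected duration $n^2$, so all finish with probability at least $1/2$. Every gradient has conditional mean zero. Therefore every learner has

$$
\mathbb ER_T=\mathbb E\|\theta_T\|_1\ge n^2/2.
$$

Fix an outcome. For $i\le n$, let $s_i$ be the sign of $\theta_{T,i}$, taking $s_i=1$ at zero. Set $\alpha_i=80$ on the code coordinates where $w(s)$ is zero, and $\alpha_i=0$ elsewhere. Then

$$
\Lambda_T(\alpha)\le1280n+1+d/2\le40d.
$$

We claim that $\psi^\alpha$ predicts $v_s$ in every round. At any time, only the current walk can disagree in sign with its final value, and its magnitude is at most $n$. Together with (11), this gives, for every $s'\ne s$,

$$
\begin{aligned}
\langle-\theta_{t-1},v_{s'}-v_s\rangle&\ge-2n,\\
\langle v_s,v_{s'}-v_s\rangle&\ge-2n-16n,\\
\langle\operatorname{diag}(\alpha)v_s,v_{s'}-v_s\rangle&\ge20n.
\end{aligned}
$$

The sum is nonnegative, which is the first-order optimality condition for $v_s$ in (2). Since $v_s$ also minimizes $L_T$, we have $R_T(\psi^\alpha)=0$. ∎

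## 6 Conclusions

Given a bound on the gradients, the squared-gradient term in the primal-dual AdaGrad guarantee can be replaced by the realized regret of a proximal function chosen in hindsight. On a box, this holds for all continuous, separable, $\delta$-strongly convex proximal functions, at the cost of a constant multiple of the range and a polylogarithmic increase in running time. On general compact domains, the worst-case multiple is linear in the number of parameters.

The constants are large and have not been optimized. Both algorithms need the gradient bound in advance, unlike the mirror descent form of AdaGrad. We do not know how to remove that requirement, or how to attain Theorem 8 with only polylogarithmically many proximal computations per round.

## References

- J. Abernethy, C. Lee, A. Sinha and A. Tewari. Online linear optimization via smoothing. COLT, 2014.
- S. Banerjee, A. Bhatt and C. L. Yu. The SMART approach to instance-optimal online learning. COLT, 2024.
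- Y. Bartal, A. Blum, C. Burch and A. Tomkins. A polylog(n)-competitive algorithm for metrical task systems. STOC, 1997.
- A. Blum and C. Burch. On-line learning and the metrical task system problem. *Machine Learning*, 2000.
- N. Cesa-Bianchi and G. Lugosi. On prediction of individual sequences. *Annals of Statistics*, 1999.
- C.-K. Chiang, T. Yang, C.-J. Lee, M. Mahdavi, C.-J. Lu, R. Jin and S. Zhu. Online optimization with gradual variations. COLT, 2012.
- C. Coester and J. R. Lee. Pure entropic regularization for metrical task systems. COLT, 2019.
- A. Cutkosky. Better full-matrix regret via parameter-free online learning. NeurIPS, 2020.
- A. Cutkosky and T. Sarlos. Matrix-free preconditioning in online learning. ICML, 2019.
- S. de Rooij, T. van Erven, P. Grünwald and W. Koolen. Follow the leader if you can, hedge if you must. *JMLR*, 2014.
- J. Duchi, E. Hazan and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. COLT, 2010.
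- P. Gaillard and S. Gerchinovitz. A chaining algorithm for online nonparametric regression. COLT, 2015.
- V. Gupta, T. Koren and Y. Singer. A unified approach to adaptive regularization in online and stochastic optimization. arXiv:1706.06569, 2017.
- E. Hazan and S. Kale. Extracting certainty from uncertainty: regret bounded by variation in costs. *Machine Learning*, 2010.
- R. Jiang, Z. Mhammedi, M. Mohri and A. Mokhtari. Adaptive matrix online learning through smoothing with guarantees for nonsmooth nonconvex optimization. arXiv:2602.08232, 2026.
- W. Koolen, T. van Erven and P. Grünwald. Learning the learning rate for prediction with expert advice. NIPS, 2014.
- H. B. McMahan and M. Streeter. Adaptive bound optimization for online convex optimization. COLT, 2010.
- F. Orabona and D. Pál. Scale-free online learning. *Theoretical Computer Science*, 2018.
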